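# Optimal nonadaptive algorithms for noisy minimization of a Wiener process repeat their evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** A Wiener path on the unit interval is evaluated at $n$ points chosen in advance, with independent Gaussian noise of variance $\sigma^2>0$. The error of an algorithm is the expected difference between the function value at the point it returns and the global minimum. We ask how many different points an optimal algorithm uses. For all $n$ and $\sigma$, this number is within absolute constant factors of $\min\{n,1+\sqrt n/\sigma\}$. We also show that spreading the evaluations has a first-order cost. For fixed $\sigma$, the quantiles of a density that is continuous and positive on some interval, including equispaced points, asymptotically exceed the optimal error by a factor bounded away from one.

**Keywords** Global optimization · Wiener process · Noisy information · Replication

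## 1 Introduction

The Wiener process is a standard model for the average-case analysis of global optimization. With exact evaluations, the best nonadaptive algorithms have expected error of order $n^{-1/2}$ [16]. With independent Gaussian noise, Calvin and Žilinskas [9] obtained the order $n^{-1/4}$ for equispaced points, and Calvin [7] improved the constant by using quantiles of a beta distribution. Calvin [8] then proved a lower bound of order $n^{-1/4}$ on the root mean-squared error of the estimated minimum, for every choice of points.

The algorithms in [7,9] use $n$ different points. Without noise there is no reason to do otherwise. With noise it is still plausible that two nearby points are better than one point used twice, since they average the noise about equally well and offer one more candidate for the minimizer.

We show that this is wrong for the expected error. Every optimal nonadaptive algorithm uses on the order of $\min\{n,1+\sqrt n/\sigma\}$ different points (Theorem 1). For fixed $\sigma$, it therefore evaluates its points on the order of $\sqrt n$ times each, on average. Moreover, for fixed $\sigma$, no sequence of algorithms that spreads its evaluations over some interval is asymptotically optimal (Theorem 2). This covers equispaced points and the beta quantiles of [7], which to our knowledge have the best published constant. We do not identify the optimal algorithms or compute the size of the gain, and we do not treat the root mean-squared criterion of [8].

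Replication has been studied for other criteria. Binois et al. [4] give a condition under which the next evaluation should be a repetition when the aim is prediction. Aksenov et al. [1] show that two measurements of a Brownian motion should never be made at the same interior time when the aim is filtering. Calandriello et al. [5] construct adaptive optimization algorithms that use few different points to save computation. Frazier and Powell [11] study the nonconcavity of the value of information in selecting among finitely many alternatives. We know of no earlier result giving the order of the number of points used by an optimal algorithm in the present problem.

Section 2 describes the problem, and Sect. 3 expresses the conditional mean through an integrated random walk. Theorem 1 is stated and proved in Sect. 4, and Theorem 2 in Sect. 5.

## 2 Problem description

Let $f$ be a standard Wiener process on $[0,1]$. A nonadaptive algorithm chooses a *design* $\mathbf t=(t_1,\dots,t_n)\in[0,1]^n$ and observes $f(t_i)+\xi_i$. The $\xi_i$ are $N(0,\sigma^2)$ and independent of $f$ and of each other, also when points coincide. The algorithm returns a point $\hat t$, and its error is $E(f(\hat t)-\min f)$.

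The best $\hat t$ minimizes the conditional mean $m$ of $f$. By symmetry we may maximize instead, and we do so from now on. The error of a design is then

$$e(\mathbf t)=\sqrt{2/\pi}-J(\mathbf t),\qquad J(\mathbf t)=E\max m .$$

The covariance of $(m(t_i))_i$ is continuous in $\mathbf t$, and hence so is $J$. Thus $e$ attains its minimum $e_n^{\rm opt}$, and we call a minimizing design *optimal*.

A *regular sequence* for a density $\psi$ consists of the designs formed by equally spaced quantiles of $\psi$. For optimization with exact evaluations, regular sequences were studied in [6] and independent samples in [2]. For weighted integration from exact values under Sacks–Ylvisaker conditions, suitable regular sequences are asymptotically optimal [17].

The *sites* of a design are its distinct positive points $x_1<\dots<x_K$. Evaluations at $x_0=0$ carry no information. The *precision* $d_k$ is the number of evaluations at $x_k$ divided by $\sigma^2$. Put

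$$g_k=x_k-x_{k-1},\qquad N=n/\sigma^2,$$

so that $\sum d_k\le N$. Stretching time by a factor $a$ and dividing the precisions by $a$ multiplies $J$ and $e$ by $\sqrt a$. We call this *rescaling*.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\varphi$ is the standard normal density.

## 3 The conditional distribution

The conditional covariance $R$ is the reproducing kernel of the form $\int (u')^2+\sum d_ku(x_k)^2$ on functions with $u(0)=0$; see [15] for recursive formulas. Hence

$$R(s,t)=p(s)q(t),\qquad s\le t .$$

Here $p$ and $q$ are nonnegative, continuous, convex and piecewise linear, and their slopes jump at $x_k$ by $d_kp(x_k)$ and $d_kq(x_k)$. Also $p(0)=0$, $q'=0$ to the right of $x_K$, and $p'q-pq'=1$. Put $\alpha=p'/p$ and $\beta=-q'/q$, so that $R(t,t)=1/(\alpha+\beta)$.

The *staircase* of a design is the graph of $t\mapsto s=\sum_{x_k\le t}d_k$, with a vertical *riser* filled in at each site. Interpolating $\alpha$ and $\beta$ linearly on the risers gives

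$$d\alpha=ds-\alpha^2dt,\qquad d\beta=-ds+\beta^2dt. \tag{1}$$

At the end of an arc of the staircase with width $G$ and height $D$,

$$\alpha\le 1/G+D,\qquad 1/\alpha\le 1/D+G. \tag{2}$$

Indeed, with $s$ measured from the start of the arc, $d(\alpha-s)\le-((\alpha-s)^+)^2dt$. The second inequality follows in the same way from $d(1/\alpha)=dt-\alpha^{-2}ds$. The bounds (2) also hold for $\beta$ at the start of the arc.

The *size* of an arc is

$$\int(\alpha+\beta)\,dt+(1/\alpha+1/\beta)\,ds .$$

By (1), it bounds the variation of $\log\alpha$ and of $\log\beta$ on the arc.

The conditional mean has a constant slope $V_l$ on $(x_{l-1},x_l)$ and is constant after $x_K$. Write $S_j=m(x_j)$, and let $\tau\in\{0,\dots,K\}$ be the almost surely unique maximizer of $S_j$. Let $Y$ be the vector of successive differences of the sample means at the sites, starting from $0$ at $x_0$. Its covariance matrix $H$ is given by

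$$v^THv=\sum_{l=1}^K g_lv_l^2+\sum_{l=1}^K\frac{(v_l-v_{l+1})^2}{d_l},\qquad v_{K+1}=0. \tag{3}$$

Gaussian regression gives $V=H^{-1}Y$, so $V\sim N(0,H^{-1})$.

Differentiating $\operatorname{Cov}(m(s),m(t))=s-p(s)q(t)$ gives $\operatorname{Cov}(V_k,V_l)=-p_k'q_l'$ for $k\le l$, where the subscripts indicate the intervals. Fix a *reference index* $k$, and put

$$v=\operatorname{Var}V_k=\frac{\alpha\beta}{\alpha+\beta}(x_k-),\qquad h_l=\frac{\operatorname{Cov}(V_l,V_k)}{v}.$$

Then $h_l=p_l'/p_k'$ for $l\le k$ and $h_l=q_l'/q_k'$ for $l\ge k$. Consequently

$$0<h_l\le h_k=1,\qquad |h_l-h_{l+1}|\le d_l/v,\qquad \sum_l g_lh_l=1/v. \tag{4}$$

Write $V_l=h_l(z+B_l)$, where $z=V_k$ and $B_k=0$. Since $Hh$ is $1/v$ times the $k$th unit vector,

$$V^THV=\frac{z^2}{v}+\sum_{l<K}\frac{h_lh_{l+1}}{d_l}(B_l-B_{l+1})^2 .$$

Therefore

$$B_l-B_{l+1}=b_l\zeta_l,\qquad b_l^2=\frac{d_l}{h_lh_{l+1}},$$

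where $\zeta_1,\dots,\zeta_{K-1}$ are standard normal and independent of each other and of $z$.

Put $u_j=\sum_{l\le j}g_lh_l$. For $i<j$,

$$S_j-S_i=(u_j-u_i)(z+\bar B_{ij}),\qquad \bar B_{ij}=\frac{1}{u_j-u_i}\sum_{i<l\le j}g_lh_lB_l .$$

Given $B$, the index $\tau$ is nondecreasing in $z$. We call its values *vertices*, since they are the vertices of the concave majorant of the points $(u_j,S_j)$. For $0<y<K$, let $\mathcal E_y$ be the event that $y$ is a vertex. Up to a null set, this is the event that for all $i<y<j$,

$$\bar B_{iy}-\bar B_{yj}=\sum_{l\le y}\frac{(u_l-u_i)^+}{u_y-u_i}\,b_l\zeta_l+\sum_{l>y}\frac{(u_j-u_l)^+}{u_j-u_y}\,b_l\zeta_l\ \ge 0. \tag{5}$$

Thus $\mathcal E_y$ is convex and increasing in every $\zeta_l$. On $\mathcal E_y$,

$$\{z:\tau=y\}\subset[-B_y,-B_{y+1}], \tag{6}$$

and this set is an interval whose length is the smallest of the sums (5). In particular $P(\tau=y)>0$.

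Off $\mathcal E_y$, the index $\tau$ jumps from some $i<y$ to some $j>y$ at a value $z=z_y$. We call $(i,j)$ the *edge over* $y$.

## 4 Number of sites

This section contains the main result and its proof. The six lemmas on which the proof rests follow it.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\sigma>0$, the number $K$ of sites of any optimal design satisfies*

$$c\min\{n,\,1+\sqrt n/\sigma\}\le K\le C\min\{n,\,1+\sqrt n/\sigma\}.$$

The idea of the upper bound is as follows. Moving one site gives a second-order gain from the edges that pass over it. It gives a loss only when the site itself is the maximizer. In a crowded part of an optimal design, each site must therefore often be a vertex, and short edges must rarely skip a site. The vertices would then form long unbroken runs, which an integrated Gaussian walk does not permit.

A *block* is a set of consecutive indices in $\{1,\dots,K-1\}$. Its size is that of the arc from the bottom of its first riser to the top of its last. At the first point of this arc, put

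$$v=\frac{\alpha\beta}{\alpha+\beta},\qquad\theta=\frac{\min(\alpha,\beta)}{\alpha+\beta}.$$

For $\lambda\ge0$, a site $y<K$ is *$\lambda$-stable* if there is $\lambda'\in[-\lambda,\lambda]$ such that moving all its evaluations from $x_y$ to $x_y+s$ increases $J$ by at most $\lambda's+\lambda d_ys^2$ for all small $|s|$. In an optimal design all these sites are $0$-stable. Since $P(\tau=y)>0$, Lemma 5 below gives absolute constants $\varepsilon,C_0$ such that, in an optimal design,

$$\text{a block of size at most }\varepsilon\text{ has fewer than }C_0\log(1/\theta)\text{ sites.} \tag{7}$$

*Proof of the upper bound.* Clearly $K\le n$, and we may assume $K\ge2$. By Lemma 6, $x_1\ge c/N$, which forces $N\ge c$, and then $d_K\ge c$. Rescale to $[0,T]$, where $T=\sqrt N$. Now the total precision is at most $T$, and $x_1,d_K\ge c/T$. Let $\Gamma$ be the staircase from the bottom of riser $1$ to the top of riser $K-1$. By (1), $\alpha^{\pm1}$ and $\beta^{\pm1}$ are at most $CT$ on $\Gamma$.

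Cut $\Gamma$ into consecutive arcs $\Gamma_i$ of width $G_i$ and height $D_i$ with $\min(G_i,D_i)=1$, allowing a smaller minimum for the last arc. There are at most $T+1$ arcs. For the first arc and the last two, let $L_i=C(1+T)$. For the others, let

$$L_i=2+\sum_{|j-i|\le1}(G_j+D_j).$$

By (2), $\alpha^{\pm1},\beta^{\pm1}\le L_i$ on $\Gamma_i$. Also $G_iD_i\le L_i$ and $\sum L_i\le C(1+T)$.

For every $a>0$, (1) gives $d\log(a+\alpha)\le ds/a-(\alpha-a)\,dt$. Integrating and optimizing over $a$, we obtain

$$\int_{\Gamma_i}\alpha\,dt\le2\sqrt{G_iD_i}+2\log L_i .$$

By (1), $\int_{\Gamma_i} ds/\alpha$ differs from this integral by at most $2\log L_i$. The same estimates hold for $\beta$, so $\Gamma_i$ has size at most $C\sqrt{L_i}$.

Cut $\Gamma_i$ into at most $C\sqrt{L_i}$ arcs of size at most $\varepsilon$. Since $\theta\ge1/(2L_i^2)$ there, (7) shows that each contains at most $C\log L_i$ whole risers. Each cut meets at most one riser. Therefore

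$$K\le1+C\sum_i\sqrt{L_i}\log L_i\le C(1+T).$$

*Proof of the lower bound.* Since $K\ge1$, we may assume $N\ge1$. Ritter [16] proved that $E(\max f-\max_{0\le j\le K}f(x_j))\ge cK^{-1/2}$ for any $K$ sites. By Jensen's inequality, $e_n^{\rm opt}\ge cK^{-1/2}$. It remains to show that

$$e_n^{\rm opt}\le Ck^{-1/2},\qquad k=\min\{n,\lfloor\sqrt N\rfloor\}. \tag{8}$$

Evaluate each point $j/k$, $1\le j\le k$, at least $\lfloor n/k\rfloor$ times. The sample means are $f_j+\eta_j$, where $f_j=f(j/k)$ and $\operatorname{Var}\eta_j\le2/k$. Put $\eta_0=0$, and return the point with the largest sample mean. Since $f_j=2(f_j+\eta_j)-(f_j+2\eta_j)$, the expected function value there is at least

$$2E\max_j f_j-E\max_j(f_j+2\eta_j).$$

Spitzer's formula gives $E\max_jf_j=\sum_{j=1}^k(2\pi jk)^{-1/2}\ge E\max f-Ck^{-1/2}$.

As in [13], few grid points are nearly maximal. Indeed, the reflection principle gives $P(\max f-f(t)\le a)\le a^2/\sqrt{t(1-t)}$. Using this for $j<k$, and bounding the term $j=k$ by $2E|\eta_k|$, we get

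$$E\max_j(f_j+2\eta_j)-E\max f\le\sum_{j=1}^kE(2\eta_j+f_j-\max f)^+\le Ck^{-1/2}.$$

This proves (8) and Theorem 1. □

The first two lemmas bound the effect of conditioning on $\mathcal E_y$. Conditioned integrated walks with identically distributed steps are studied in [3]. Here we need bounds that are uniform over all weights and variances. We use Hargé's inequality [14]: if $\zeta$ is a standard normal vector, $A$ is a convex set of positive probability and $F$ is a convex function, then

$$E\big[F(\zeta-E[\zeta\mid A])\mid A\big]\le EF(\zeta). \tag{9}$$

Call a family of vectors a *chain* if $\langle w,\tilde w\rangle\ge\min(|w|,|\tilde w|)^2$ for any two members. Nonnegative vectors that are totally ordered coordinatewise form a chain.

**Lemma 1** *Let $\mathbf e$ be a unit vector, and let $\mathcal W$ be a finite set of nonnegative vectors $w$ with $\langle w,\mathbf e\rangle=1$. Suppose that the coordinates split into two groups, $w=(w',w'')$, so that $\{w'\}$ and $\{w''\}$ are chains. Let*

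$$A=\{\langle w,\zeta\rangle+o_w\ge0\ \text{ for all }w\in\mathcal W\},$$

*where $\zeta$ is standard normal and all $o_w\ge0$. Then $0\le E[\langle\mathbf e,\zeta\rangle\mid A]\le30$.*

*Proof* As a function of the offsets $o_w$, $P(A)$ is log-concave by Prékopa's theorem. It is continuously differentiable because no two of the vectors are parallel. Put $\lambda_w=\partial\log P(A)/\partial o_w\ge0$. Differentiating with respect to a translation of $\zeta$ gives

$$\bar\zeta:=E[\zeta\mid A]=\sum_w\lambda_ww .$$

We must therefore bound $\sum\lambda_w$.

Since $|w|\ge1$, the longer of $w'$ and $w''$ has norm in $[\rho,2\rho)$ for some $\rho=2^{l-1/2}$ with integer $l\ge0$. Classify the vectors by $l$ and by which part is longer. Fix a class $\mathcal C$, and let

$$\Lambda=\sum_{w\in\mathcal C}\lambda_w,\qquad U=\min_{w\in\mathcal C}(\langle w,\zeta\rangle+o_w).$$

Log-concavity gives $P(U\ge t\mid A)\le e^{-\Lambda t}$, so $\Lambda E[U\mid A]\le1$.

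The chain property gives $\langle w,\bar\zeta\rangle\ge\Lambda\rho^2$ for $w\in\mathcal C$. It also gives $|w'-\tilde w'|^2\le\big||w'|^2-|\tilde w'|^2\big|$, and likewise for the second parts. Comparing each part with a Wiener process on $[0,4\rho^2]$ by the Sudakov–Fernique inequality, we get $E\max_{\mathcal C}\langle w,-\zeta\rangle\le4\rho$. By (9), $E[U\mid A]\ge\Lambda\rho^2-4\rho$.

Thus $(\Lambda\rho)^2-4\Lambda\rho\le1$, so $\Lambda\le5/\rho$. The sum over all classes is at most $20\sqrt2<30$. □

**Lemma 2** *Let $0<y<K$. Let $I\subset\{1,\dots,K-1\}$ be $\{y\}$, or an interval starting at $y+1$, or an interval ending at $y-1$. Then*

$$0\le E\Big[\sum_{l\in I}b_l\zeta_l\ \Big|\ \mathcal E_y\Big]\le30\Big(\sum_{l\in I}b_l^2\Big)^{1/2}.$$

*Proof* For $I=\{y\}$, divide (5) by $b_y$. The coefficient vectors are totally ordered on $l\le y$, and also on $l>y$, so Lemma 1 applies.

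Let $I=\{y+1,\dots,y'\}$, and condition on the $\zeta_l$ with $l\le y$. Let $o$ be the minimum over $i$ of the first sum in (5). The constraint $j=y+1$ says that $o\ge0$. Take $\mathbf e$ proportional to $(b_l1_{l\in I})$. After normalization, the constraints $j\ge y+2$ have nonnegative offsets and coefficients $b_l\omega^j_l$ for $l>y$. Here $\omega^j_l$ is proportional to $(u_j-u_l)^+$, and $\sum_Ib_l^2\omega_l^j$ does not depend on $j$.

For $j<j'$, the ratio $\omega_l^j/\omega_l^{j'}$ is nonincreasing in $l$ where it is defined. So $\omega^j-\omega^{j'}$ changes sign at most once, from positive to negative, and its weighted sum over $I$ is zero. It follows that $\omega_l^j\le\omega_l^{j'}$ for $l>y'$. Since $\omega^{j'}$ is nonincreasing, it also follows that

$$\sum_{l\in I}b_l^2(\omega_l^j-\omega_l^{j'})\,\omega_l^{j'}\ge0 .$$

The restrictions to $I$ and to $l>y'$ are therefore chains, and Lemma 1 applies. The remaining case is symmetric. □

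**Lemma 3** *Let $\rho_l=P(\mathcal E_l\,\triangle\,\mathcal E_{l+1})$. For $2\le y\le K-3$,*

$$P(\mathcal E_y)\le\rho_{y-1}+2\rho_y+\rho_{y+1}.$$

*Proof* It suffices to show that $y-1,\dots,y+2$ are all vertices with probability at most $\rho_y$. Let

$$F=\{\bar B_{iy}\ge B_y\text{ for all }i<y,\quad \bar B_{y+1,j}\le B_{y+2}\text{ for all }j>y+1\}.$$

This event is independent of $(\zeta_y,\zeta_{y+1})$. If all four indices are vertices, then $F$ holds and $B_y>B_{y+1}>B_{y+2}$. These two conditions together have probability $P(F)/4$.

The event that $F$ holds, $B_y>B_{y+2}$, and $B_{y+1}$ is not between them also has probability $P(F)/4$. On it, if $B_{y+1}<B_{y+2}$, then $y$ is a vertex and $y+1$ is not. If $B_{y+1}>B_y$, then $y+1$ is a vertex and $y$ is not. Hence $P(F)/4\le\rho_y$. □

The next lemma uses the one-step update of a Gaussian mean and the resulting upper envelope of lines, as in the knowledge-gradient method [12].

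**Lemma 4** *Suppose that $\operatorname{Var}z=1$ and that site $y<K$ is $\lambda$-stable. Let $R^0$ be the conditional covariance without that site. Put $a_l=R^0(x_l,x_y)$, $\alpha=\alpha(x_y-)$, $\beta=\beta(x_y+)$ and $d=d_y$. Write $X=X(z)=V_y-V_{y+1}$, and let $(i,j)$ be the edge over $y$. For some number $\mu$ with $|\mu|\le d/2$,*

$$E\left[\varphi(z_y)X(z_y)^2\,\frac{\big((\alpha+\mu)a_j+(\beta-\mu)a_i\big)^2}{u_j-u_i};\ \mathcal E_y^c\right]\le3\lambda d+\Big(\frac{2\alpha\beta}{\alpha+\beta}+d\Big)E[X;\tau=y]. \tag{10}$$

*Proof* Let $m^0$ be the conditional mean without the site, and let $V^0$ be its slope on $(x_{y-1},x_{y+1})$. Place the site at a point $x$ of this interval. The conditional mean then has the law of

$$m^0+R^0(\cdot,x)\,\kappa(x)Z,\qquad\kappa=(1/d+\gamma)^{-1/2},\qquad\gamma(x)=R^0(x,x),$$

where $Z$ is standard normal and independent of $m^0$. Let $S_l(x)$ be its value at the $l$th site, and let $a_l(x)$ be the coefficient of $\kappa Z$ there. Then $a_y=\gamma$, and the other $a_l$ are affine in $x$.

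At $x=x_y$ we have $a_l'=\alpha a_l$ for $l>y$, $a_l'=-\beta a_l$ for $l<y$, and

$$\gamma=\frac1{\alpha+\beta},\qquad\gamma'=(\alpha-\beta)\gamma,\qquad\gamma''=-2\alpha\beta\gamma .$$

At that point we also have

$$X=\kappa Z,\qquad V_y=V^0+\alpha\gamma X,\qquad V_{y+1}=V^0-\beta\gamma X. \tag{11}$$

In particular, $m^0$ and $Z$ are linear functions of $V$.

Put $\mu=\kappa'/\kappa=-\kappa^2\gamma'/2$, so that $|\mu|\le d/2$. Differentiation at $x_y$ gives

$$S_l'=V^01_{l=y}+(a_l'+\mu a_l)X, \tag{12}$$

$$S_l''-2\mu S_l'=-\kappa^2(1/\kappa)''a_lZ+(\gamma''X-2\mu V^0)1_{l=y}.$$

The function $1/\kappa$ is concave. Given $m^0$, $a_\tau$ is nondecreasing in $Z$, so $E[a_\tau Z]\ge0$. On $\{\tau=y\}$ we have $V_y\ge0\ge V_{y+1}$, so $|V^0|\le X$ by (11). Hence

$$E[S_\tau''-2\mu S_\tau']\ge-(2\alpha\beta\gamma+d)\,E[X;\tau=y]. \tag{13}$$

Keep $\tau$ as the maximizer for $x=x_y$, and let $\Omega(s)=\max_lS_l(x_y+s)-S_\tau(x_y+s)\ge0$. Stability says that

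$$sES_\tau'+\tfrac12s^2ES_\tau''+E\Omega(s)\le\lambda's+\lambda ds^2+O(|s|^3).$$

Thus $ES_\tau'=\lambda'$. By (13), $\limsup_{s\to0}2s^{-2}E\Omega(s)$ is at most the right side of (10).

Fix $B$ outside $\mathcal E_y$. The difference $L=S_j(x_y+s)-S_i(x_y+s)$ satisfies

$$L=(u_j-u_i)(z-z_y)+s\,\Xi+O(s^2+|s||z-z_y|),$$

where $\Xi=((\alpha+\mu)a_j+(\beta-\mu)a_i)X(z_y)$ by (12). Near $z_y$ we have $\Omega(s)\ge L^+$ for $z<z_y$ and $\Omega(s)\ge L^-$ for $z>z_y$. Integration gives

$$\liminf_{s\to0}\ 2s^{-2}\int\Omega(s)\varphi(z)\,dz\ge\frac{\varphi(z_y)\,\Xi^2}{u_j-u_i}.$$

Fatou's lemma completes the proof. □

**Lemma 5** *There are absolute constants $\varepsilon,C_0>0$ with the following property. If a block $\mathcal B$ has size at most $\varepsilon$ and consists of at least $C_0\log(1/\theta)$ sites, all $\lambda$-stable, then*

$$P(\tau\in\mathcal B)\le C_0\,\lambda\,\theta^{-2}v^{-1/2}.$$

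*Proof* Take the first index $k$ of $\mathcal B$ as the reference index, and let $k'$ be the last. Rescale so that $v=1$, which replaces $\lambda$ by $\lambda v^{-1/2}$. We take $\varepsilon$ small, and the constants $c,C$ below do not depend on it. Let $\alpha_0,\beta_0$ be the values at the start of the block, so that $1/\alpha_0+1/\beta_0=1$. Assume $\alpha_0\ge\beta_0$. In the other case, exchange left and right in Steps 2–4.

*Step 1: conditional estimates.* On the block, $\alpha$ and $\beta$ vary by a factor of at most $e^\varepsilon$. Hence

$$\sum_{y\in\mathcal B}d_y\le2\varepsilon,\qquad(\alpha_0+\beta_0)(x_{k'}-x_k)\le2\varepsilon. \tag{14}$$

By (4), $h_l\ge1-2\varepsilon$ for $k\le l\le k'+1$, and $d_y\le b_y^2\le2d_y$ on $\mathcal B$. Put

$$B^*=\max_{k\le l\le k'+1}|B_l|,\qquad P_y=P(\mathcal E_y).$$

For $y,l\in\mathcal B$ and $0<\eta\le1$,

$$E[B^*\mid\mathcal E_y]\le C\sqrt\varepsilon,\qquad E[\zeta_y^2\mid\mathcal E_y]\le C,\qquad P(|\zeta_l|<\eta\mid\mathcal E_y)\le C\eta. \tag{15}$$

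The first two bounds follow from Lemma 2 and (9). The third holds because, given the other coordinates, $\mathcal E_y$ at most restricts $\zeta_l$ to a half-line.

By (6), on $\{\tau=y\}$ the variable $z$ lies in an interval of length $b_y\zeta_y$, and $X\le b_y\zeta_y$. So

$$P(\tau=y)\le Cb_yP_y,\qquad E[X;\tau=y]\le Cd_yP_y. \tag{16}$$

*Step 2: the stability inequality.* Let $y\in\mathcal B$ and $\varepsilon^{1/3}\le\eta\le1$. Consider the event that $y$ is not a vertex, its edge $(i,j)$ has an end in $\mathcal B$, $B^*\le2$, and $|\zeta_y|\ge\eta$. On this event $|z_y|\le2$ by (6). By (4) and (14),

$$|X(z_y)|=|h_{y+1}b_y\zeta_y+(h_y-h_{y+1})(z_y+B_y)|\ge\tfrac12\eta\sqrt{d_y}.$$

In the notation of Lemma 4, convexity of the factors of $R^0$ gives

$$a_j\ge\gamma\big(1-\beta(x_j-x_y)\big),\qquad a_i\ge\gamma\big(1-\alpha(x_y-x_i)\big).$$

Also $a_i,a_j\ge0$, $|\mu|\le\varepsilon$ and $u_j-u_i\le\min(1,x_j-x_i)$. By (14), the fraction in (10) is therefore at least $cW$, where

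$$W=\begin{cases}1/\varepsilon&\text{if }i,j\in\mathcal B,\\ 1&\text{if only }j\in\mathcal B,\\ \theta^2&\text{if only }i\in\mathcal B.\end{cases}$$

Put $W=0$ if neither end is in $\mathcal B$. Lemma 4 and (16) now give

$$E\big[W;\ \mathcal E_y^c,\ B^*\le2,\ |\zeta_y|\ge\eta\big]\le C\eta^{-2}(P_y+\lambda). \tag{17}$$

*Step 3: comparison of the $P_y$.* For $l\in\mathcal B$, let

$$\mathcal U_l=\mathcal E_l\cup\dots\cup\mathcal E_{k'},\qquad\Pi_l=P(\mathcal U_l,\ B^*\le1).$$

The sequence $\Pi_l$ is nonincreasing, and $P_l\le2\Pi_l$ by (15).

Adding $2$ to $\zeta_y$ preserves $\mathcal U_l$ and changes $B^*$ by at most $1$. If $|\zeta_y|<1$, it multiplies the Gaussian density by at least $e^{-4}$. Thus

$$\Pi_l\le(1+e^4)\,P(\mathcal U_l,\ B^*\le2,\ |\zeta_y|\ge1).$$

We have $W\ge1$ on $\mathcal U_y\setminus\mathcal E_y$ and $W\ge\theta^2$ on $\mathcal U_k\setminus\mathcal E_y$. So (17) with $\eta=1$ gives an absolute constant $C_1\ge1$ such that

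$$\Pi_y\le C_1(P_y+\lambda),\qquad\Pi_k\le C_1\theta^{-2}(P_y+\lambda),\qquad y\in\mathcal B. \tag{18}$$

*Step 4: $\Pi_k\le2C_1\theta^{-2}\lambda$.* Suppose otherwise. Then (18) gives $P_y>\lambda$ throughout $\mathcal B$, and $\Pi_k\le4C_1\theta^{-2}\Pi_{k'}$. Fix an integer $r\ge3+40C_1$.

If $C_0$ is large, $\mathcal B$ contains at least $\log_2(4C_1\theta^{-2})$ disjoint intervals of $r$ indices. On one of them, say $I$, the sequence $\Pi_y$ falls by a factor of at most $2$. Let $\Pi>0$ be its first value on $I$. Then

$$\frac{\Pi}{4C_1}\le P_y\le2\Pi,\qquad y\in I. \tag{19}$$

By (15), the probability that $I$ contains a vertex is at most $\Pi+Cr\sqrt\varepsilon\,\Pi$.

Let $A_y$ be the event that $y$ is not a vertex but $I$ contains vertices on both sides of $y$. On $A_y$ we have $W=1/\varepsilon$. Apply (17) with $\eta=\varepsilon^{1/3}$. The part of $A_y$ on which $B^*>2$ or $|\zeta_y|<\eta$ is bounded by summing (15) over the possible vertices in $I$. This gives $P(A_y)\le Cr\varepsilon^{1/3}\Pi$.

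If no $A_y$ occurs, the vertices in $I$ are consecutive, and the sequence $(1_{\mathcal E_y})_{y\in I}$ changes value at most twice. It never changes more than $r$ times. By (19) and Lemma 3,

$$10\,\Pi\le\frac{(r-3)\Pi}{4C_1}\le4\sum_{l,\,l+1\in I}\rho_l\le8\Pi+Cr^3\varepsilon^{1/3}\Pi .$$

This is a contradiction for a sufficiently small absolute $\varepsilon$.

*Step 5: return to $\tau$.* By (15), the event $\mathcal E_y\cap\{B^*\le\frac12,\ |\zeta_y|\le C\}$ has probability at least $P_y/2$. Adding $1$ to $\zeta_y$ maps it to an event of probability at least $cP_y$. On the image, $B^*\le1$ and all the sums (5) are at least $b_y$. By (6) and (16),

$$P(\tau=y,\ B^*\le1)\ge cb_yP_y\ge cP(\tau=y).$$

Summing over $y\in\mathcal B$ gives $P(\tau\in\mathcal B)\le C\Pi_k$, and Step 4 completes the proof. □

**Lemma 6** *An optimal design with $K\ge2$ has $x_1\ge c/N$ and $d_K\ge N/(4+4N)$.*

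*Proof* For the first bound, assume $x_1N\le1/4$, and use the notation of Lemma 4 with $y=1$. Then $\alpha=1/x_1$, $a_0=0$ and $\beta,d\le N$. By (11) and (12), the condition $ES_\tau'=0$ reads

$$(\alpha+\mu)\,E[a_\tau X]=E[-V_2;\tau=1]. \tag{20}$$

Let $A=\{S_j<S_1\text{ for all }j\ge2\}$, which depends only on $V_2,\dots,V_K$. Let $w>0$ be the density of $V_1$ at $0$ multiplied by $P(A\mid V_1=0)$.

Given $m^0$, $a_\tau$ is a nondecreasing step function of $X$. If $A$ holds when $V_1=V^0+\alpha\gamma X$ crosses zero, then $a_\tau$ jumps by $\gamma$ there. Gaussian integration by parts, keeping only this jump, gives $E[a_\tau X]\ge\kappa^2\alpha\gamma^2w$. So the left side of (20) is at least

$$(1+\mu x_1)(\alpha\gamma)^2\kappa^2w\ge\frac{1-x_1N/2}{(1+x_1N)^3}\,dw\ge(1-4x_1N)\,dw .$$

For the right side, $\{\tau=1\}=A\cap\{V_1>0\}$, and $V_2<0$ on $A$. By (3), moving $V_1$ from $0$ to $a>0$ multiplies the density of $V$ by at most $\exp(-(a^2+2a|V_2|)/2d)$ on $A$. Integration over $a$ gives

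$$E[-V_2;\tau=1]\le dw\,E\big[\chi(|V_2|/\sqrt d)\mid A,\ V_1=0\big],\qquad\chi(t)=\int_0^\infty e^{-s-s^2/2t^2}ds .$$

The function $\chi$ is increasing and less than $1$. Take the reference index $1$. Given $V_1=0$, the event $A$ is $\mathcal E_1$, and on it $|V_2|/\sqrt d=\sqrt{h_2}\,\zeta_1\le\zeta_1$. By Lemma 2 and Markov's inequality, the last expectation is at most $(1+\chi(60))/2<1$. Hence $x_1N\ge c$.

For the second bound, regard $J$ as a function of $g_1,\dots,g_K$, and let $M=\max_jS_j$. By (3),

$$\partial_lJ=E[V_l;\tau\ge l]-\tfrac12\operatorname{Cov}(M,V_l^2).$$

At an optimum these derivatives are all equal. Since $M$ is convex in $V$, its covariance with the square of any linear form is nonnegative. Since $M$ is homogeneous of degree one, $\operatorname{Cov}(M,V^THV)=J$. Therefore

$$x_K\,\partial_KJ=\sum_lg_l\,\partial_lJ\ge J/2,\qquad\partial_KJ\le EV_K^+\le\sqrt{d_K/2\pi}.$$

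Placing all evaluations at $1$ shows that $J^2\ge N/(2\pi(1+N))$, and the bound follows. □

## 5 Suboptimality of regular sequences

Theorem 1 concerns exactly optimal designs. It leaves open whether well-spread designs come within a factor $1+o(1)$ of the optimal error. We now rule this out.

Call a sequence of $n$-point designs $\mathbf t^n$ *spread* if there are a nondegenerate compact interval $I\subset(0,1)$ and a number $A\ge1$ with the following property. For each $\delta>0$ and all large $n$, every subinterval of $I$ of length $\delta/\sqrt n$ contains between $\delta\sqrt n/A$ and $A\delta\sqrt n$ of the points.

If a density is continuous and positive on some interval, its regular sequence is spread. So is almost every sequence of independent samples from it, by Chernoff's bound and the Borel–Cantelli lemma.

**Theorem 2** *For fixed $\sigma>0$ and every spread sequence of designs,*

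$$\liminf_{n\to\infty}\frac{e(\mathbf t^n)}{e_n^{\rm opt}}>1 .$$

The proof replaces a nearly optimal design by an exact optimizer of a penalized problem, as in Ekeland's variational principle [10], and then applies Lemma 5.

*Proof* Suppose that the ratio tends to $1$ along a subsequence, and work along it. Rescale to $[0,T]$, where $T=\sqrt N$. Each evaluation now has precision $T/n$. By (8), the error of $\mathbf t=\mathbf t^n$ is bounded, and it exceeds the optimal error by $o(1)$. For fixed $\delta$ and large $n$, each subinterval of $TI$ of length $\delta$ carries total precision between $\delta/A$ and $A\delta$.

Fix $\lambda>0$, and let $\mathbf t'\in[0,T]^n$ maximize

$$J(\mathbf t')-\frac\lambda n\sum_i(t_i'-t_i)^2 .$$

By rearrangement we may take both designs in increasing order. Comparison with $\mathbf t$ shows that $\mathbf t'$ has bounded error and that

$$\frac1n\sum_i(t_i'-t_i)^2\to0. \tag{21}$$

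From now on, sites and $\tau$ refer to $\mathbf t'$.

Fix a small $\delta\in(0,1)$ depending only on $A$. A *window* is a unit interval with integer endpoints that meets $TI$. Call a window *good* if its $4$-neighborhood lies in $TI$, and $|t_i'-t_i|\le\delta$ whenever $t_i$ or $t_i'$ is within distance $3$ of it.

We first count the other windows. Suppose that a window meets the first condition but not the second, say with $t_i'>t_i+\delta$. Then $(t_i,t_i'-\delta/2)$ contains an interval of length $\delta/2$ in the $4$-neighborhood of the window. That interval holds at least $\delta n/(2AT)$ of the points $t_j$. By monotonicity, each has moved by at least $\delta/2$. The neighborhoods have bounded overlap, so (21) shows that only $o(T)$ windows are not good.

Within distance $2$ of a good window, every interval of length $3\delta$ has $\mathbf t'$-precision between $\delta/A$ and $5A\delta$. By (2), $\alpha^{\pm1},\beta^{\pm1}\le C_A$ over the window, where $C_A$ denotes a constant depending only on $A$. We can therefore cut the window into at most $C_A$ equal intervals whose sites form blocks of size at most $\varepsilon$. For small $\delta$, each block has at least $C_0\log(1/\theta)$ sites.

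Moving one of these sites by $s$ changes the penalty by $\lambda's+(\lambda/T)d_ys^2$, where $|\lambda'|\le2\delta d_y\lambda/T\le\lambda/T$. So the sites are $(\lambda/T)$-stable. Summing the bound of Lemma 5 over the blocks gives

$$P(x_\tau\text{ lies in a good window})\le C_A\lambda. \tag{22}$$

Let $[w,w+1]$ be any window, and let $O$ be the oscillation of $f$ on it. If the window contains a point where $f\ge\max f-L$, then

$$\max_{[0,w]}f-f(w)\le L+O,\qquad\max_{[w+1,T]}f-f(w+1)\le L+O .$$

The two left sides and $O$ are independent. By the reflection principle, this event has probability at most $C_I(1+L^2)/T$, where $C_I$ depends only on $I$.

Since $E(\max f-f(x_\tau))$ is bounded, the probability that $x_\tau$ lies in a window that is not good is at most $C/L+o(1)$ for every $L$. It therefore tends to zero. With (22), we obtain

$$\limsup P(x_\tau/T\in I)\le C_A\lambda .$$

In the original scale the error of $\mathbf t'$ tends to zero. So $x_\tau/T$ converges in probability to the unique maximizer of $f$. This maximizer has the arcsine distribution and lies in the interior of $I$ with positive probability. For small $\lambda$ this is a contradiction. □
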